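# On Minimax Bias and Overfitting in Batch Reinforcement Learning from Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the bias and overfitting bounds of François-Lavet et al. (2019) can be improved by any learner that, like theirs, sees only transitions between features. Let $\tau=1/(1-\gamma)$, and let the features be an $\epsilon$-sufficient statistic with $N$ values. We show that the minimax asymptotic bias of stationary policies is $\Theta(\min\{\tau,\min(N,\tau)\epsilon\tau^2\})$. The known cubic bound is thus optimal for $N\ge\tau$. For $N\ge\tau^2$ it is optimal even among policies that remember all past features. For an exactly sufficient statistic with $N\ge\tau^2$, learning an $\alpha$-optimal deterministic stationary policy takes $\widetilde\Theta(\tau^5/\alpha^2)$ samples per feature-action pair, against $\widetilde\Theta(\tau^3/\alpha^2)$ in an MDP. For bounded $N$, a new form of value iteration recovers the MDP rate. Finally, an example with three features shows that the published overfitting bound does not hold as stated.

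## 1. Introduction

This paper concerns batch reinforcement learning in a Partially Observable Markov Decision Process (POMDP). A common approach compresses each history into a feature, fits an MDP to the observed feature transitions, and solves that MDP. François-Lavet et al. (2019) call the result the frequentist-based policy and split its loss into an asymptotic bias and an overfitting term. When a feature determines the belief state up to $\epsilon$ in $L_1$, their Theorem 1 bounds the bias by $2\epsilon\tau^3$. Their Theorem 3 states an overfitting bound of order $\tau^2\sqrt{N/n}$ for $n$ samples per pair.

Both bounds look improvable. A planner who knows the POMDP loses only $O(\epsilon\tau^2)$. In an MDP, the statistical loss is of order $\tau^{3/2}/\sqrt n$, with only a logarithmic dependence on the number of states.

We show that no learner can reach either benchmark from feature transitions in general. The obstacle is that several features may stand for the same belief. Which of them appears can depend on the history, so it can differ between the dataset and the deployment. A learner that cannot tell which features are equivalent may then repeat a small mistake at every step.

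This effect grows with the number of features. It multiplies the bias by a factor of order exactly $\min(N,\tau)$. Up to logarithms, it multiplies the overfitting of deterministic policies by a factor between $\min(\sqrt N,\tau)$ and $\min(N,\tau)$.

Section 2 defines the learning problem. Section 3 states the results and relates them to earlier work. Section 4 builds the POMDPs that prove the lower bounds, and Section 5 concludes. The upper bounds are proved in the appendix.

## 2. Formalization

We consider a finite POMDP $(\mathcal S,\mathcal A,T,R,\Omega,O,\gamma)$ with rewards in $[0,1]$, and write $\tau=1/(1-\gamma)$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Representing a History

Let $\mathcal H$ be the set of histories of observations, actions and rewards that can occur. Let $b(H)$ be the posterior law of the hidden state given $H$. A representation is a map $\phi$ from $\mathcal H$ onto a set $\Sigma$ of at most $N$ features. We call $\phi^{-1}(\sigma)$ the cell of $\sigma$.

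**Definition 2.1** (François-Lavet et al., 2019). Let $b_\phi(\sigma)$ be an average of the beliefs in the cell of $\sigma$. The map $\phi$ is *$\epsilon$-sufficient* if $\|b(H)-b_\phi(\phi(H))\|_1\le\epsilon$ for all $H$. It is *sufficient* if $\epsilon=0$.

The choice of average will not matter. Our upper bounds use only that the beliefs in a cell are within $2\epsilon$ of each other. In our examples they are within $\epsilon$.

### 2.2 Learning from Feature Transitions

An *instance* consists of a POMDP, a map $\phi$, and a distribution $\mu_{\sigma,a}$ on the cell of $\sigma$ for each pair $(\sigma,a)$. Drawing $H\sim\mu_{\sigma,a}$ and playing $a$ produces a reward $r$ and a next feature $\sigma'$. We denote their law by $P(\cdot\mid\sigma,a)$.

The dataset $D$ holds $n$ independent draws from $P(\cdot\mid\sigma,a)$ for each pair. When $n=\infty$, it is $P$ itself. Section 4.1 explains how the datasets in our examples arise from trajectories of a sampling policy.

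A *learner* is any rule, possibly randomized, that maps $D$ to a policy. It may use $\Sigma$, $\mathcal A$, $\gamma$ and $\epsilon$. The *frequentist-based policy* $\pi_D$ is a deterministic optimal policy of the empirical MDP on $\Sigma$.

### 2.3 Measuring the Loss of a Learner

We use three nested classes of policies:

- $\Pi_{\rm det}$ contains the maps $\Sigma\to\mathcal A$. This is the class of François-Lavet et al.
- $\Pi_{\rm sto}$ contains the maps from $\Sigma$ to distributions over $\mathcal A$.
- $\Pi_{\rm mem}$ contains all randomized policies that depend on the whole sequence of features, actions and rewards.

Let $V^\pi(H)$ be the expected discounted return of $\pi$ after $H$. Let $V^*(H)$ be the optimal return in the POMDP.

**Definition 2.2.** The loss of a policy and the minimax risk are
$$\operatorname{Loss}(\pi)=\sup_{H\in\mathcal H}\big(V^*(H)-V^\pi(H)\big),\qquad \mathfrak R_\Pi(N,\epsilon,n)=\inf_{\hat\pi}\ \sup_{\text{instances}}\mathbb E\operatorname{Loss}(\hat\pi).$$
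The infimum is over learners with output in $\Pi$. The supremum is over $\epsilon$-sufficient instances with at most $N$ features and two actions.

Taking $n=\infty$ isolates the bias, and taking $\epsilon=0$ isolates the overfitting. Our upper bounds hold for any finite action set, and we write $\iota=\ln(5N|\mathcal A|/\delta)$. All minimax lower bounds assume $\tau\ge8$ and $N\ge64$.

## 3. Minimax Bias and Overfitting

### 3.1 Role of the Number of Features

We begin with the bias, which we determine up to an absolute constant.

**Theorem 1. "Minimax bias":** *For $\Pi\in\{\Pi_{\rm det},\Pi_{\rm sto}\}$,*
$$c\min\{\tau,\ \min(N,\tau)\,\epsilon\tau^2\}\ \le\ \mathfrak R_\Pi(N,\epsilon,\infty)\ \le\ \min\{\tau,\ 20\min(N,\tau)\,\epsilon\tau^2\}.$$
*For $\Pi_{\rm mem}$, the lower bound holds with $\sqrt N$ in place of $N$.*

*Proof.* No policy loses more than $\tau$. The upper bound follows from Proposition 2 when $N\le\tau$ and from Proposition 5(a) otherwise. The lower bounds follow from Proposition 3, since $\Pi_{\rm det}\subset\Pi_{\rm sto}$. ∎

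*Remark.* The size of a representation is usually charged to overfitting alone. Theorem 1 shows that, at fixed $\epsilon$, it also increases the worst-case loss with unlimited data.

The next two propositions are the main steps.

**Proposition 2.** *Given $P$ and $\epsilon$, one can compute a policy in $\Pi_{\rm det}$ with loss at most $20N\epsilon\tau^2$.*

The proof is in Appendix A.1. After each step of value iteration, the algorithm contracts a short interval around every computed value to a point. The values then remain an exact Lipschitz function of the belief, although the learner never sees a belief.

**Proposition 3.** *Let $\Lambda=\min(N,\tau)$ for $\Pi=\Pi_{\rm sto}$, and let $\Lambda=\min(\sqrt N,\tau)$ for $\Pi=\Pi_{\rm mem}$. Then*
$$\mathfrak R_\Pi(N,\epsilon,\infty)\ge c\min\{\tau,\Lambda\epsilon\tau^2\},\qquad \mathfrak R_\Pi(N,0,n)\ge c\min\big\{\tau,\sqrt{\Lambda\tau^3/n}\big\}.$$

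The proof is in Section 4.2. The second inequality shows that randomization and memory do not restore the MDP rate: for $N\ge\tau^2$, order $\tau^4/\alpha^2$ samples per pair are needed. Deterministic policies need more.

**Theorem 4. "Minimax overfitting":** *Let $\epsilon=0$.*

*(a) For every $n\ge1$,*
$$\mathfrak R_{\Pi_{\rm det}}(N,0,n)\ge c\min\Big\{\tau,\ \min(\sqrt N,\tau)\sqrt{\frac{\tau^3}{n\ln\tau}}\Big\}.$$

*(b) Let $\alpha\in(0,1]$ and $\delta\in(0,1)$. Some learner with output in $\Pi_{\rm det}$ has loss at most $\alpha$ with probability at least $1-\delta$ whenever*
$$n\ge C\min(N,\tau)^2\,\tau^3\iota/\alpha^2 .$$

*Proof.* Part (a) is proved in Section 4.3. Part (b) follows from Proposition 5(a) when $N>\tau$, and is proved in Appendix A.2 when $N\le\tau$. ∎

It remains to place the frequentist-based policy among these rates.

**Proposition 5.** *(a) On every $\epsilon$-sufficient instance, with probability at least $1-\delta$,*
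$$\operatorname{Loss}(\pi_D)\le2\epsilon\tau^3+C\sqrt{\tau^5\iota/n}.$$
*For $n=\infty$, the bound $2\epsilon\tau^3$ holds surely.*

*(b) For every $\tau\ge8$ and all large $n$, there is a sufficient instance with three features on which the frequentist-based policy is optimal with unlimited data. With $n$ samples per pair, with probability at least $0.15$, it loses at least $\tau^{5/2}/(14\sqrt n)$ from every history in one cell.*

Part (a) combines known results (Appendix A.3). Part (b) is proved in Section 4.4. Together with the lower bounds, part (a) gives, for $N\ge\tau^2$,
$$\mathfrak R_{\Pi_{\rm det}}(N,\epsilon,n)=\widetilde\Theta\Big(\min\Big\{\tau,\ \epsilon\tau^3+\frac{\tau^{5/2}}{\sqrt n}\Big\}\Big),$$
up to logarithms in $N$, $n$ and $\tau$. The frequentist-based policy is therefore minimax optimal for large representations. For small ones, it can overfit by a factor of order $\tau$ more than necessary.

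**Related work.** Hutter (2014) and Abel et al. (2016) give upper bounds for aggregations that nearly preserve optimal values. Van Roy (2006) and Dong et al. (2022) give examples in which a particular aggregation algorithm loses an extra horizon factor. Our three-feature example is in their spirit. Theorems 1 and 4 instead cover every learner, and do so under the stronger assumption that the features preserve beliefs.

Subramanian et al. (2022) state a bound of order $\epsilon\tau^2$ for $\epsilon$-sufficient statistics. It concerns planning with the approximate beliefs and the model of the POMDP. Theorem 1 shows that feature transitions alone do not support this rate.

For MDPs, the rate $\tau^3/\alpha^2$ is due to Azar et al. (2013), Sidford et al. (2018) and Agarwal et al. (2020). Appendix A.2 borrows the total variance argument of the first paper and the monotone updates of the second. Xi and Xie (2026) prove a minimax rate that is $\tau^4/\alpha^2$ in our normalization, for offline learning with Bellman-complete function classes. Their lower bound relies on states being rarely repeated, whereas we sample every pair $n$ times. Jia et al. (2024) use aggregated dynamics to prove lower bounds for policy evaluation.

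Chen et al. (2021) speed up value iteration by grouping states whose values lie in the same grid interval. A grid can separate two equivalent features. The contraction in Proposition 2 is designed to prevent this.

### 3.2 Discussion on the Scope of the Lower Bounds

The lower bounds cover every method that operates on $D$. This includes function approximators applied to the features, pessimism, and planning with a reduced discount factor. The learner may also know $\phi$, since $\phi$ is the same throughout each hard family.

They do not cover learners or policies that read raw observations. The bias bounds also do not cover learners that use unlimited whole trajectories.

Definition 2.1 does not require the next feature to be computable from the current feature and the newest action, reward and observation. Our examples use this freedom. A sufficient map with such an update rule makes the features an MDP, and the usual rate then applies.

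## 4. Hard POMDPs

### 4.1 Protocol

Each example is specified by the following data:

- a set $\Sigma$ of labels, partitioned into *classes*, in which a failure label $\bot$ forms its own class;
- for each $\sigma\ne\bot$, rewards $\rho(\sigma,a)$, a failure probability $\lambda(\sigma)\le1/2$, and laws $K(\cdot\mid\sigma,a)$ on $\Sigma\setminus\{\bot\}$;
- a *display* $\ell$, which selects one label in each class;
- an extra risk $\chi(\sigma)\in[0,\epsilon/2]$ with $\chi(\sigma)<1$, equal to zero unless stated otherwise.

We require that $\rho$, $\lambda$ and the law of the next class under $K$ depend on $\sigma$ only through its class $[\sigma]$. The classes then form an MDP. At each step the agent collects $\rho$, fails with probability $\lambda$, and otherwise moves according to $K$. Failure is absorbing and pays nothing. In all examples, failure is possible and every other class can be entered from some class.

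**Lemma 6.** *For each $J\ge1$ there is an $\epsilon$-sufficient instance with the following properties.*

1. *Under $P(\cdot\mid\sigma,a)$ with $\sigma\ne\bot$, the reward is $\rho(\sigma,a)$. The next feature is $\bot$ with probability $1-(1-\chi(\sigma))(1-\lambda(\sigma))$, and otherwise has law $K(\cdot\mid\sigma,a)$.*
2. *Up to time $J$, the features can follow any path allowed by $K$.*
3. *From time $1$ on, the hidden state is a class, is determined by the history, and follows the class MDP. After time $J$, the feature in class $x$ is $\ell(x)$.*

*The rule defining $\phi$ depends only on $\Sigma$, $\mathcal A$ and $J$.*

*Proof.* The hidden states are the classes, together with a state $\sigma^\dagger$ for each $\sigma\ne\bot$. The state $\sigma^\dagger$ pays $\rho(\sigma,a)$ and then fails. To initialize, draw $\sigma\ne\bot$ uniformly. Start in $\sigma^\dagger$ with probability $\chi(\sigma)$ and in $[\sigma]$ otherwise.

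A class $x\neq\{\bot\}$ emits an observation $(u,\Theta,\ell(x))$. The label $u\in x$ has probability proportional to $1-\chi(u)$. The table $\Theta$ has independent entries $\Theta(\sigma,a)$, drawn from $K(\cdot\mid\sigma,a)$ conditioned on $x$. An entry is $\ell(x)$ when this conditional law is undefined. The state $\sigma^\dagger$ emits like $[\sigma]$, except that $u=\sigma$. The failure state emits $\bot$ in every position. Define
$$\phi(H_0)=u_0,\qquad \phi(H_t)=\Theta_t(\phi(H_{t-1}),a_{t-1})\quad(1\le t\le J),$$
and let $\phi(H_t)$ be the third component of the last observation for $t>J$.

At time $0$, the belief given the feature $\sigma$ puts mass $\chi(\sigma)$ on $\sigma^\dagger$ and the rest on $[\sigma]$. Later, the observation identifies the class, and the feature lies in that class. The beliefs in a cell are thus within $2\chi(\sigma)\le\epsilon$ of each other.

For $\sigma\neq\bot$, let $\mu_{\sigma,a}$ be the law of $H_0$ given $u_0=\sigma$. Choose $\mu_{\bot,a}$ arbitrarily. The three properties then hold by construction. ∎

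In particular, every class is the state of some history at time $J+1$. Our lower bounds measure the loss at such histories.

*Remark (sampling by trajectories).* Add an action *quit* that pays nothing and causes failure. It gives no information, and replacing it by another action never hurts a policy.

When $\epsilon=0$, use the uniformly random sampling policy. Its transitions before time $J$ follow $P$, and it survives until $J$ with probability at most $(2/3)^J$. For fixed $n$, the law of the dataset therefore tends to ours as $J\to\infty$.

For any $\epsilon$ and $J$, one can instead let the process and $\phi$ restart from failure with a small probability $\kappa$. This changes values by at most $\kappa\tau^2$. Sample uniformly in $\bot$ and at the first step of each run. At any other time $t$, quit with probability $1-2^{-t}$ and otherwise choose uniformly. The limiting transition frequencies then equal $P$ outside $\bot$, and at $\bot$ they depend only on $\Sigma$ and $\kappa$.

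The lower bounds thus persist, with three actions, under sampling policies of full support.

### 4.2 A Ladder with Masked Instructions: Proof of Proposition 3

The agent climbs a ladder by copying a coin. At deployment, the coin is shown masked by a key that the dataset does not reveal.

**Classes.** Fix an integer $1\le W\le\tau/2$ and a number $0<\eta\le1/(4W\tau)$. Set $q=W/\tau$. The classes are pairs $(j,z)$ of a level $j\in\{0,\dots,2W\}$ and a coin $z\in\{0,1\}$. The reward is $1$, and the failure probability is
$$\lambda_j=\frac1{2\tau}+\eta(2W-j)\in\Big[\frac1{2\tau},\frac1\tau\Big].$$
Write $j^+=\min(j+1,2W)$. If the action $a\in\{0,1\}$ equals $z$, the level becomes $j^+$ with probability $q$. Otherwise it stays $j$. The next coin is always fresh and uniform.

**Labels.** There are $B$ independent uniform keys $k_i\in\{0,1\}$, and each level $j<W$ uses a key $i(j)$. For $\Pi_{\rm sto}$ we take $B=1$. For $\Pi_{\rm mem}$ we take $B=W$, with one key per level.

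| Label | Class |
|---|---|
| plain $(j,z)$ | $(j,z)$ |
| shadow $(j,z)_{i,u}$, with $u\in\{0,1\}$ | $(j^+,z)$ if $u=k_i$, and $(j,z)$ otherwise |
| masked $\langle j,y\rangle$, with $j<W$ and $y\in\{0,1\}$ | $(j,\,y\oplus k_{i(j)})$ |

Under $K$, plain and shadow labels update $(j,z)$ by the rule above and keep their subscripts. From $\langle j,y\rangle$, action $a$ leads to $(j,z')_{i(j),\,a\oplus y}$ with probability $q$, and to the plain label $(j,z')$ otherwise. Here $z'$ is uniform.

These moves agree with the class dynamics. Indeed, $a$ equals the true coin exactly when $a\oplus y=k_{i(j)}$, and the shift $j\mapsto j^+$ commutes with climbing. Moreover, $K$ does not depend on the keys.

The display is masked below level $W$ and plain from level $W$ on. There are $6W+3+B(8W+4)\le21BW$ labels. We take the largest $W\le\tau/2$ with $21BW\le N$, so that $W\ge c\Lambda$.

**Step 1: the cost of slow levels.** Put $\beta_j=\gamma(1-\lambda_j)\ge3/4$ and $m_j=1/(1-\beta_j)\in[\tau/2,\tau]$. The sequence $m_j$ is increasing. If the agent climbs from level $j$ at rate $q_j$, its values satisfy $U_{2W}=m_{2W}$ and
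$$U_j=m_j+w_j(U_{j+1}-m_j),\qquad w_j=\frac{\nu_j}{1+\nu_j},\quad \nu_j=\beta_jq_jm_j .$$

Let $V_j$ and $w_j$ correspond to $q_j\equiv q$, which is attained by copying the coin. For $S\subset\{0,\dots,W-1\}$, let $U^S_j$ and $w'_j$ correspond to rate $2q/3$ on $S$ and rate $q$ elsewhere.

At rate $q$ we have $\nu_j\in[3W/8,W]$. Hence $w_j\ge w_j'\ge e^{-4/W}$ for all $j$, and $w_j-w'_j\ge1/(32W)$ on $S$. The value $V_{j+1}$ is an average of $m_{j+1},\dots,m_{2W}$ with weight at least $e^{-8}$ on the last term. For $j<W$ this gives
$$V_{j+1}-m_j\ge e^{-8}(m_{2W}-m_j)=e^{-8}\gamma\eta(2W-j)m_jm_{2W}\ge e^{-8}\eta W\tau^2/8 .$$
We now unroll the identity
$$V_j-U_j^S=(w_j-w'_j)(V_{j+1}-m_j)+w'_j(V_{j+1}-U^S_{j+1})$$
and obtain
$$V_0-U_0^S\ge c_0|S|\eta\tau^2,\qquad c_0=e^{-12}/256. \tag{1}$$

**Step 2: the dataset hides many keys.** The key $k_i$ affects $P$ only through the failure probabilities of its own shadow labels.

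For the bias bound, take $\eta=\min\{1/(4W\tau),\epsilon/4\}$. Give each shadow label with $u=k_i$ the extra risk
$$\chi=\frac{\lambda_j-\lambda_{j^+}}{1-\lambda_{j^+}}\le2\eta\le\frac\epsilon2 .$$
Every label $(j,z)_{i,u}$ then fails with probability $\lambda_j$ under $P$. So $P$ is independent of the keys.

For the overfitting bound, take $\chi=0$ and $\eta=\min\{1/(4W\tau),1/(14\sqrt{Wn\tau})\}$. Changing one key affects at most $24Wn$ samples. Each contributes a Kullback–Leibler divergence of at most $4\tau\eta^2$, so the total is at most $1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation.

In both cases, the data attached to a key of value $k$ have law $\frac12Q+\frac12Q_k$ for some $Q$ that does not depend on $k$. Call the key *hidden* when its data are drawn from $Q$. Condition on $D$, on the learner's output, on the set of hidden keys, and on the other keys. The hidden keys then remain independent and uniform.

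**Step 3: hidden keys make levels slow.** Start from a history that shows the plain label $(0,0)$ and plays action $1$ up to time $J$, and then enters level $0$ with a uniform coin. Its features reveal nothing about the keys.

Consider first $\pi\in\Pi_{\rm sto}$. Let $f_j(k)$ be the probability that $a\oplus y=k$ when $y$ is uniform and $a\sim\pi(\langle j,y\rangle)$. The climbing rate at level $j<W$ is $qf_j(k)$, and $f_j(0)+f_j(1)=1$. Let $S=\{j<W:f_j(k)\le1/2\}$. Lowering a rate lowers the values, so the return is at most $U_0^S$. The key is hidden with probability $1/2$, and therefore $\mathbb E|S|\ge W/4$.

Consider next $\pi\in\Pi_{\rm mem}$. Let $S$ be the set of levels with hidden keys, so that $\mathbb E|S|=W/2$. We account for failures through the discount factors $\beta_j$. On entering a level $j\in S$, its key is still uniform. The displayed bits $y$ are uniform whatever the key is. We may therefore draw in advance, independently of the key, the guesses $a\oplus y$ that $\pi$ would make while staying at this level.

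Let $\zeta$ be the time to climb. If the first $t$ guesses contain $t_0$ zeros and $t_1$ ones, then
$$\mathbb P(\zeta>t)=\tfrac12(1-q)^{t_0}+\tfrac12(1-q)^{t_1}\ge(1-q)^{t/2}\ge(1-2q/3)^t ,$$
where the last step uses $q\le1/2$. At the other levels, $\mathbb P(\zeta>t)\ge(1-q)^t$. Since $U^S_{j+1}\ge m_j$, backward induction bounds the conditional expected return on entering level $j$ by
$$m_j+\mathbb E[\beta_j^\zeta]\,(U^S_{j+1}-m_j)\le U^S_j.$$

For both classes, (1) gives an expected loss of at least $c_0W\eta\tau^2/4$ on average over the keys. The two choices of $\eta$ give the two claims. ∎

### 4.3 Parallel Corridors: Proof of Theorem 4(a)

This example forces a deterministic policy to change direction between two neighbouring corridors. If those corridors are in fact the same, the agent walks back and forth forever.

**Labels.** Let $L=\min(\lfloor\sqrt N\rfloor-2,\lfloor\tau\rfloor-1)\ge6$, and set
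$$q=\frac L{\tau-1},\qquad \nu=1+\ln L,\qquad \kappa=\min\Big\{\frac1L,\sqrt{\frac{\tau}{42n\nu}}\Big\},\qquad \Delta=\frac{\kappa\tau}{16}.$$
The labels are the pairs $(k,p)\in\{0,\dots,L\}^2$ of a corridor and a position, the exits $x_0,\dots,x_L,x_*$, and $\bot$. Their number is at most $(L+2)^2\le N$.

At $(k,p)$ the reward is $1/4$ and there is no failure. The action $\pm$ leads to $(k,p\pm1)$ with probability $q$, and otherwise leaves the label unchanged. Here $(k,-1)$ means $x_k$, and $(k,L+1)$ means $x_*$.

An exit pays $1$ per step until failure. We say that it has *bonus* $y$ if its value is $\tau/4+y$, that is, if
$$\gamma\lambda(y)=\frac1{\tau/4+y}-\frac1\tau .$$
For $y,y'\in[0,\tau/16]$, this formula gives
$$\lambda(y)\le\frac{3.5}\tau\le\frac12,\qquad \frac{|\lambda(y)-\lambda(y')|}{\lambda(y')}\le\frac{16|y-y'|}\tau. \tag{2}$$

**Classes.** Draw $\xi=(\xi_0,\dots,\xi_{L-1})$ uniformly among binary strings with no two consecutive ones, and set $\xi_{-1}=0$. When $\xi_k=1$, merge $(k,p)$ with $(k+1,p)$ for every $p$, and merge $x_k$ with $x_{k+1}$. All other classes are singletons.

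The exit $x_k$ has bonus $y_k=(k-\xi_{k-1})\Delta$, so merged exits have equal bonuses. The exit $x_*$ has bonus $y_*=L\Delta/16$. The display selects the diagonal label $(p,p)$ in every class that contains one.

**Step 1: every policy has a weak point.** A corridor pays $\tau/4$ to an agent that never leaves it. Each move has expected discount $w=\gamma q/(1-\gamma+\gamma q)=L/(L+1)$. Reaching an exit of bonus $y$ in $m$ moves therefore returns $\tau/4+w^my$. Since $w^{L+1}\ge1/4$, the optimal value in a corridor is at least $\tau/4+L\Delta/64$.

Any $\pi\in\Pi_{\rm det}$ falls into one of three cases.

- If $\pi(0,0)=-$, then from the class of $(0,0)$ it takes an exit of bonus $0$. It loses at least $L\Delta/64$.
- If $\pi(L,L)=+$, then from the class of $(L,L)$ it gains at most $y_*$ over $\tau/4$. Walking left gains at least $y_L/4\ge L\Delta/8$. It loses at least $L\Delta/16$.
- Otherwise there is a first $k$ with $\pi(k,k)=+$ and $\pi(k+1,k+1)=-$. If $\xi_k=1$, these labels are displayed at adjacent positions of one corridor. From there the policy never exits, and it loses at least $L\Delta/64$.

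Let $E_*$ be the event that the learner's output falls into one of the first two cases. Let $E_k$ be the event that it falls into the third case with index $k$. On average over $\xi$, the loss is at least $L\Delta/64$ with probability at least
$$f=\mathbb E_\xi\Big[\mathbb P_\xi(E_*)+\sum_k\xi_k\,\mathbb P_\xi(E_k)\Big].$$

**Step 2: the learner cannot avoid the merged corridors.** Obtain $\xi^k$ from $\xi$ by setting coordinate $k$ to one and its neighbours to zero. This changes at most three bonuses, each by at most $\Delta$.

The likelihood ratio $Z=d\mathbb P_\xi/d\mathbb P_{\xi^k}$ is thus a product of at most $6n$ factors $1+U$. Under $\mathbb P_{\xi^k}$ they are independent, and (2) gives $\mathbb EU=0$, $|U|\le\kappa$ and $\mathbb EU^2\le7\kappa^2/\tau$. Since $\nu\kappa\le1$, we have $(1+U)^\nu\le e^{\nu U}\le1+\nu U+\nu^2U^2$. Hence
$$\mathbb EZ^\nu\le\exp(42n\nu^2\kappa^2/\tau)\le e^\nu .$$
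Splitting according to whether $Z\le e^3$ gives
$$\mathbb P_\xi(E_k)\le e^3\mathbb P_{\xi^k}(E_k)+e^{-3(\nu-1)}e^\nu=e^3\mathbb P_{\xi^k}(E_k)+e/L^2 .$$

The map $\xi\mapsto\xi^k$ is at most eight-to-one, and its images have a one in coordinate $k$. The events $E_*,E_0,\dots,E_{L-1}$ form a partition. Summing over them and averaging over $\xi$ yields $1\le8e^3f+e/L$, so that $f\ge1/(16e^3)$. Finally,
$$\frac{L\Delta}{64}=\frac1{1024}\min\Big\{\tau,\ L\sqrt{\frac{\tau^3}{42n\nu}}\Big\},$$
with $L\ge\frac12\min(\sqrt N,\tau)$ and $\nu\le2\ln\tau$. ∎

### 4.4 Three Features: Proof of Proposition 5(b)

Take two labels $\sigma_1,\sigma_2$ in a single class, with $\lambda=1/\tau$, display $\sigma_1$, and $J=1$. The action *stay* pays $1$ and keeps the label. The action *switch* pays $1-d$ and exchanges the labels, where $d=\tau^{3/2}/(5\sqrt n)$. With unlimited data, the frequentist-based policy always stays and is optimal.

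Let $u(\lambda)=1/(1-\gamma(1-\lambda))$, so that $u(1/\tau)\ge\tau/2$. Let $\hat\lambda_1,\hat\lambda_2,\hat\lambda_3$ be the empirical failure rates of $(\sigma_1,\text{stay})$, $(\sigma_2,\text{stay})$ and $(\sigma_1,\text{switch})$. Staying at $\sigma_1$ is suboptimal in the empirical MDP whenever
$$Y:=1+\gamma(1-\hat\lambda_3)u(\hat\lambda_2)-u(\hat\lambda_1)>d .$$

The three rates are independent, and $Y=0$ at their means. By the delta method, $\sqrt nY$ tends to a centered normal law with variance at least
$$u'(\lambda)^2\lambda(1-\lambda)\ge\gamma^3\tau^3/16\ge\tau^3/25.$$
Therefore $\mathbb P(Y>d)\ge0.15$ for all large $n$.

On this event, start from any history with feature $\sigma_1$. The policy switches at every step before failure, with at most one exception. It loses at least $d(u(1/\tau)-1)\ge3d\tau/8\ge\tau^{5/2}/(14\sqrt n)$. ∎

For $\delta=0.1$, Theorem 3 of François-Lavet et al. (2019) would bound this loss by $5\tau^2/\sqrt n$. That fails once $\tau\ge5000$, however the histories in the cell are averaged. Their proof treats the true value of a policy as a solution of the Bellman equation of the limiting feature MDP. This need not hold when the features are not Markov.

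## 5. Conclusion and Future Works

A statistic can preserve the belief state and still be hard to learn from. With many features, the cubic bias bound cannot be improved by any learner that uses feature transitions, and the correct overfitting rate for deterministic stationary policies is $\tau^{5/2}/\sqrt n$. With few features, both terms can be improved by a horizon factor.

Two questions remain open here. For $1\ll N\ll\tau^2$, Theorem 4 leaves a gap between the factors $\sqrt N$ and $\min(N,\tau)$. For randomized policies, with or without memory, and large $N$, we place the horizon exponent of the sample complexity between $4$ and $5$ without determining it.

## Appendix A. Proofs

For $v:\Sigma\to\mathbb R$, write
$$Q_v(\sigma,a)=\mathbb E_{P(\cdot\mid\sigma,a)}[r+\gamma v(\sigma')],\qquad \mathcal Tv=\max_aQ_v(\cdot,a).$$
Let $\hat Q_v$ be the empirical version of $Q_v$.

Both algorithms use the following *flattening*. Given $\theta>0$ and a real function $f$ on at most $N$ features, set
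$$I=\bigcup_\sigma[f(\sigma)-\theta,f(\sigma)+\theta],\qquad g(u)=u-\operatorname{length}\big(I\cap(-\infty,u]\big),\qquad \operatorname{Fl}_\theta f=g\circ f .$$
The function $g$ is nondecreasing and $1$-Lipschitz. It satisfies
$$0\le u-g(u)\le2N\theta,\qquad\text{and}\qquad g(u)=(\operatorname{Fl}_\theta f)(\sigma)\ \text{ whenever }|u-f(\sigma)|\le\theta. \tag{3}$$

### A.1 Proof of Proposition 2

**Sketch of the proof.** We extend value functions to unnormalized beliefs. A Bellman step reduces the Lipschitz constant from $2\tau$ to $2\tau-1$, and flattening raises it by at most one. By (3), flattening also erases the discrepancy between a history and the data of its cell.

Call $F:\mathbb R_+^{\mathcal S}\to\mathbb R$ *$M$-regular* if it is positively homogeneous and $M$-Lipschitz for the $L_1$ norm $|\cdot|$. A maximum of finitely many $M$-regular functions is $M$-regular.

**Lemma 7.** *Let $G$ be $M$-regular. Let $g$ be nondecreasing and $1$-Lipschitz, with $|g(u)-u|\le1$. Then $F(x)=|x|\,g(G(x)/|x|)$, with $F(0)=0$, is $(M+1)$-regular.*

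*Proof.* By passing through the coordinatewise minimum of two vectors, it suffices to compare $x$ and $x+y$ with $y\ge0$. The case $x=0$ is immediate. Otherwise let $u=G(x)/|x|$ and $u'=G(x+y)/|x+y|$. Write $g(u')-g(u)=\zeta(u'-u)$ with $\zeta\in[0,1]$. Then
$$F(x+y)-F(x)=\zeta\big(G(x+y)-G(x)\big)+(1-\zeta)|y|u'+|y|\big(g(u')-u'\big).$$
Since $|u'|\le M$, the right side is at most $(M+1)|y|$ in absolute value. ∎

If $\epsilon=0$, the frequentist-based policy is optimal by Proposition 5(a). If $8N\epsilon\tau>1$, the claimed bound exceeds $\tau$. Otherwise set $\theta=4\epsilon\tau$, so that $2N\theta\le1$, and iterate
$$v_0=0,\qquad v_{t+1}=\max\{v_t,\ \operatorname{Fl}_\theta\mathcal Tv_t\}.$$
Stop as soon as $\mathcal Tv_t\le v_t+3N\theta$, and output a policy $\pi$ that is greedy for $Q_{v_t}$.

By monotonicity of $\mathcal T$ and induction, $v_t\le\mathcal Tv_t$, and hence $v_t\le\tau$. Before stopping, each step raises some coordinate by more than $N\theta$. The algorithm therefore terminates.

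We claim that for each $t$ there is a $2\tau$-regular $F_t$ with $v_t(\phi(H))=F_t(b(H))$ for all $H$. This holds with $F_0=0$. Assume it for $t$. For an action $a$ and an outcome $o=(r,\omega)$, define
$$(T_{a,o}x)(s')=\sum_sx(s)\,T(s,a,s')\,\mathbf 1\{R(s,a,s')=r\}\,O(s',\omega).$$
Let $\bar R_a$ be the vector of expected rewards, and set
$$G_a(x)=\langle x,\bar R_a\rangle+\gamma\sum_oF_t(T_{a,o}x).$$
Since $\sum_o|T_{a,o}(x-x')|\le|x-x'|$, the function $G_a$ is regular with constant $1+2\gamma\tau=2\tau-1$. By Bayes' rule,
$$G_a(b(H))=\mathbb E[r+\gamma v_t(\phi(H'))\mid H,a],$$
where $H'$ is the next history.

The number $Q_{v_t}(\phi(H),a)$ is an average of $G_a$ over beliefs within $2\epsilon$ of $b(H)$. Consequently,
$$\big|G_a(b(H))-Q_{v_t}(\phi(H),a)\big|\le\theta. \tag{4}$$
Let $G=\max_aG_a$, and let $g$ be the function that flattens $\mathcal Tv_t$. By (3) and (4),
$$g\big(G(b(H))\big)=(\operatorname{Fl}_\theta\mathcal Tv_t)(\phi(H)).$$
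Let $F$ be the function that Lemma 7 builds from $G$ and $g$. Then $F_{t+1}=\max(F_t,F)$ proves the claim.

In particular, (4) holds for the final iterate $v$. For every history $H$,
$$\mathbb E[r+\gamma v(\phi(H'))\mid H,a]\ \begin{cases}\le v(\phi(H))+(3N+1)\theta&\text{for all }a,\\ \ge v(\phi(H))-\theta&\text{for }a=\pi(\phi(H)).\end{cases}$$
Iterating gives $V^*\le v\circ\phi+(3N+1)\theta\tau$ and $V^\pi\ge v\circ\phi-\theta\tau$. The loss is at most $(3N+2)\theta\tau\le20N\epsilon\tau^2$. ∎

### A.2 Proof of Theorem 4(b) for $N\le\tau$

**Sketch of the proof.** We flatten at the scale of a Bernstein confidence radius. Equivalent features must receive the same radius, so we first flatten the estimated standard deviations.

Set $x=\sqrt{\iota/n}$ and $y=N\tau^{3/2}x$. We show that the loss is at most $24y$ whenever $y\le1/24$. This proves the claim with $C=576$.

Call two features *equivalent* if they have the same belief. Call a function *consistent* if it agrees on equivalent features. If $v$ is consistent, then $Q_v(\cdot,a)$ is consistent and
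$$Q_v(\phi(H),a)=\mathbb E[r+\gamma v(\phi(H'))\mid H,a]\qquad\text{for every }H. \tag{5}$$
This holds because the law of the reward and the next belief depends only on the current belief and action.

In particular, $V^*$ is a consistent function on $\Sigma$ with $\mathcal TV^*=V^*$. The standard deviation $\varsigma(\sigma,a)$ of $r+\gamma V^*(\sigma')$ is consistent too. By (3), if $f$ is within $\theta$ of a consistent $f_0$, then
$$\operatorname{Fl}_\theta f=g\circ f_0\ \text{ is consistent, and }\ f_0-2N\theta\le\operatorname{Fl}_\theta f\le f_0. \tag{6}$$

**Concentration.** With probability at least $1-\delta$, the following hold for all pairs.

1. $|\hat Q_{V^*}-Q_{V^*}|\le2x\varsigma+\tau x^2$, by Bernstein's inequality.
2. The empirical law of $\sigma'$ is within $3\sqrt Nx$ of its true law in $L_1$. The expected distance is at most $\sqrt{N/n}$, and McDiarmid's inequality bounds the deviation.
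3. The sample standard deviation of $r+\gamma V^*(\sigma')$ is within $2\tau x$ of $\varsigma$.

The third statement uses Theorem 10 of Maurer and Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,1]$, each one-sided error of the sample standard deviation exceeds $\sqrt{2\iota/(n-1)}$ with probability at most $e^{-\iota}$. We work on the event where all three statements hold.

**Confidence radii.** Let $\hat V$ be the optimal value of the empirical MDP. By the first statement and contraction, $\|\hat V-V^*\|_\infty\le2\tau^2x$. The sample standard deviation $\hat\varsigma$ of $r+\gamma\hat V(\sigma')$ is therefore within $2\sqrt2\tau^2x+2\tau x\le\kappa:=5\tau^2x$ of $\varsigma$. Define
$$\bar\varsigma(\cdot,a)=\operatorname{Fl}_\kappa\hat\varsigma(\cdot,a)+2N\kappa,\qquad \theta^\circ=2x\bar\varsigma+\tau x^2 .$$
By (6), both functions are consistent, and $\varsigma\le\bar\varsigma\le\varsigma+2N\kappa$. For every $v$ we have
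$$|\hat Q_v-Q_v|\le\theta^\circ+3\sqrt Nx\,\|v-V^*\|_\infty. \tag{7}$$

Let $\pi^*$ be greedy for $Q_{V^*}$, and let $P_*$ be its transition matrix on $\Sigma$. A subscript $*$ denotes evaluation at $\pi^*$. Expanding the variance gives
$$\varsigma_*^2\le2\tau+\gamma P_*(V^*)^2-(V^*)^2.$$
Hence $(I-\gamma P_*)^{-1}\varsigma_*^2\le2\tau^2$. By Cauchy–Schwarz, $(I-\gamma P_*)^{-1}\varsigma_*\le\sqrt2\,\tau^{3/2}$. It follows that
$$h:=2N(I-\gamma P_*)^{-1}\theta^\circ_*\le4\sqrt2\,y+42y^2\le8y=:\Delta .$$

**Algorithm.** Set
$$B_t=2\Delta+\tau\Big(1-\frac1{2\tau}\Big)^t,\qquad \theta_t=\theta^\circ+3\sqrt NxB_t.$$
Start from $v_0=0$ and any policy $\pi_0$. At step $t$, for each action $a$, split $\Sigma$ into the level sets of $\theta_t(\cdot,a)$. On each level set, flatten $\hat Q_{v_t}(\cdot,a)$ with the corresponding radius. Call the result $\tilde Q_t$, and put
$$v_{t+1}=\max\big\{v_t,\ \max_a\tilde Q_t(\cdot,a)\big\}.$$
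Where the value increases, let $\pi_{t+1}$ choose a maximizing action. Elsewhere, keep the action of $\pi_t$.

**Analysis.** We prove by induction that $v_t$ is consistent and that
$$v_t\le Q_{v_t}(\cdot,\pi_t),\qquad V^*-v_t\le h+B_t-\Delta .$$
These statements hold at $t=0$. If they hold at $t$, then $0\le V^*-v_t\le B_t$. The level sets of $\theta_t(\cdot,a)$ are unions of equivalence classes. So (6) and (7) show that $\tilde Q_t$ is consistent and
$$Q_{v_t}-2N\theta_t\le\tilde Q_t\le Q_{v_t}.$$
Thus $v_{t+1}$ is consistent. Since $Q_{v_t}\le Q_{v_{t+1}}$, the first inequality holds at $t+1$.

For the second, $N\le\tau$ gives $6N^{3/2}x\le6y/\tau\le1/(2\tau)$. Therefore
$$V^*-v_{t+1}\le\gamma P_*(V^*-v_t)+2N\theta^\circ_*+\frac{B_t}{2\tau}\le h+\gamma(B_t-\Delta)+\frac{B_t}{2\tau}=h+B_{t+1}-\Delta .$$

Stop when $B_t\le3\Delta$, and output $\pi_t$. By (5), the inequality $v_t\le Q_{v_t}(\cdot,\pi_t)$ can be iterated in the POMDP itself. It gives $V^{\pi_t}(H)\ge v_t(\phi(H))$ for all $H$. The loss is at most $3\Delta=24y$. ∎

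### A.3 Proof of Proposition 5(a)

Let $Q^*$, $Q_P$ and $\hat Q$ be the optimal action values of the POMDP, of the MDP $P$, and of the empirical MDP. We use four published facts.

- $Q^*(\cdot,a)$ varies by at most $\epsilon\tau$ within a cell (François-Lavet et al., 2019, Proposition 2).
- If $Q^*(\cdot,a)$ varies by at most $\beta$ within cells, then $|Q^*(H,a)-Q_P(\phi(H),a)|\le\beta\tau$ for any distributions $\mu_{\sigma,a}$ (Hutter, 2014, Theorem 7(i)).
- If $Q^*(H,\pi(H))\ge V^*(H)-\beta$ for all $H$, then $\operatorname{Loss}(\pi)\le\beta\tau$ (Hutter, 2014, Lemma 8).
- With known mean rewards and $n\ge C\tau^3\iota$, we have $\|\hat Q-Q_P\|_\infty\le C\sqrt{\tau^3\iota/n}$ with probability at least $1-\delta/2$ (Azar et al., 2013).

By Hoeffding's inequality, estimating the mean rewards adds at most $\tau\sqrt{\iota/n}$ to the last bound, with probability at least $1-\delta/2$. Since $\pi_D$ is greedy for $\hat Q$,
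$$\operatorname{Loss}(\pi_D)\le2\tau\big(\epsilon\tau^2+\|\hat Q-Q_P\|_\infty\big)\le2\epsilon\tau^3+C\sqrt{\tau^5\iota/n}.$$
For smaller $n$, the right side exceeds $\tau$ once $C$ is enlarged, so the bound holds trivially. For $n=\infty$, we have $\hat Q=Q_P$. ∎
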